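# Only the Kullback–Leibler Divergence Is Tractable: A Trichotomy for Parametric $f$-Divergence Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case expected log-loss over the members of an exponential family that lie in a divergence ball around a fitted member. Nguyen, Zhang, Blanchet and Georghiou reduced this problem to a convex program for the Kullback–Leibler (KL) ball and built a robust maximum likelihood estimator on that reduction. We prove that, unless P = NP, their tractability result extends to no other nondegenerate $f$-divergence, even for log-linear models with explicitly listed outcomes. Every other divergence that lies between KL and the Jeffreys divergence, up to constants, admits a constant-factor approximation but no approximation scheme. All remaining divergences admit no constant-factor approximation. For the reverse KL ball, which is the likelihood-ratio confidence region, the best achievable factor has order $\log(1/p_{\min})$, where $p_{\min}$ is the smallest nominal probability. Computing the robust estimator is itself NP-hard for a single scalar weight.

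## 1 Introduction

Let a response $Y$ follow an exponential family
$$\mathbb Q_\theta(\mathrm dy)=h(y)\exp\big(\langle\theta,T(y)\rangle-\Psi(\theta)\big)\,\nu(\mathrm dy),\qquad \theta\in\Theta\subseteq\mathbb R^p,$$
whose natural parameter is a known function $\lambda(w,x)$ of a weight $w$ and a covariate $x$. Nguyen, Zhang, Blanchet and Georghiou [1] estimate $w$ by minimizing a worst-case expected log-loss. Their min-max problem contains, for each observed covariate value, the subproblem
$$\sup\Big\{\mathbb E_{\mathbb Q_\theta}\big[\Psi(\lambda)-\langle\lambda,T(Y)\rangle\big]\;:\;\theta\in\Theta,\ \ D(\mathbb Q_\theta\,\|\,\widehat{\mathbb P})\le\rho\Big\}.\tag{1}$$
Here $\lambda=\lambda(w,x)$, the nominal distribution is $\widehat{\mathbb P}=\mathbb Q_{\widehat\theta}$, and $D$ is the KL divergence. The adversary must stay inside the family. Although (1) is not convex in $\theta$, it equals a univariate convex program for every regular family [1, Proposition 3.2]. This extends a result of Hu and Hong [2] and is the source of the estimator's tractability.

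There are statistical reasons to want other divergences in (1). If $\widehat\theta$ is the maximum likelihood estimate, the reverse ball $\{\mathrm{KL}(\widehat{\mathbb P}\|\mathbb Q_\theta)\le\rho\}$ is the likelihood-ratio confidence region. It is also a sublevel set of the large deviations rate function, and such sets give statistically optimal robust formulations [3, 4]. There are also reasons to expect the change to be harmless. Without the parametric restriction, the worst-case expectation is a convex program for every $f$-divergence [5], and smooth divergences agree to first order as the radius shrinks [6].

Other work on parametric distributional robustness does not settle the question. Iyengar, Lam and Wang [7] use a parametric center but a nonparametric ball. Michel, Hashimoto and Neubig [8] restrict the adversary to a parametric class and train it by gradient methods. Expectations can be #P-hard to evaluate [9], but that obstacle disappears when the outcomes are listed explicitly. We know of no earlier lower bound for (1) in that setting.

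**Contributions.** We classify the complexity of (1) over all $f$-divergences that grow at least quadratically near likelihood ratio one. Approximation factors refer to the excess of (1) over the nominal expected loss.

- We prove a trichotomy. Multiples of KL are solvable to any accuracy. Other divergences between KL and Jeffreys, up to constants, are approximable within some constant but not within every constant. All others are NP-hard to approximate within any constant.
- We give matching logarithmic upper and lower bounds for the reverse KL, Hellinger and Jensen–Shannon divergences. For total variation and the two $\chi^2$ divergences, we prove hardness within $p^{1-\delta}$.
- We transfer the lower bounds to the robust estimator and to Poisson regression. We also show that the KL ball becomes intractable when the log-loss is replaced by a 0–1 loss.

**Technical notations.** Logarithms are natural, and input numbers are rationals written in binary. A $K$-approximation of $\Delta>0$ is a number in $[\Delta/K,\Delta]$. We call a task NP-hard if a polynomial-time algorithm for it implies P = NP. The proofs are in the appendix.

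## 2 Parametric Ambiguity Sets with a General Divergence

**Definition 2.1 (Admissible generator).** A convex function $f:(0,\infty)\to[0,\infty)$ is *admissible* if $f(1)=0$ and $\liminf_{t\to1}f(t)/(t-1)^2>0$. It generates the divergence
$$D_f(\mathbb Q\|\mathbb P)=\sum_y\mathbb P(y)\,f\big(\mathbb Q(y)/\mathbb P(y)\big).$$

We assume neither smoothness nor strict convexity. The KL and Jeffreys divergences have the generators
$$f_{\mathrm{KL}}(t)=t\log t-t+1,\qquad f_{\mathrm J}(t)=(t-1)\log t.$$
Their difference $f_{\mathrm J}(t)-f_{\mathrm{KL}}(t)=t-1-\log t\ge0$ generates the reverse KL divergence.

We work with log-linear models, for which $\Psi$ and all expectations are explicit finite sums.

**Definition 2.2 (Robustness premium).** An *instance* consists of a positive probability vector $\widehat{\mathbb P}$ on a finite set $\mathcal Y$, a list of vectors $T(y)$ that affinely span $\mathbb R^p$, a vector $\lambda\neq0$ and a radius $\rho>0$. The exponential family consists of the distributions $\mathbb Q\propto\widehat{\mathbb P}e^{\langle\vartheta,T\rangle}$, where $\vartheta=\theta-\widehat\theta\in\mathbb R^p$. With $\ell(y)=-\langle\lambda,T(y)\rangle$, the *robustness premium* is
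$$\Delta_f=\sup\big\{\mathbb E_{\mathbb Q}[\ell]-\mathbb E_{\widehat{\mathbb P}}[\ell]\;:\;\mathbb Q\text{ in the family},\ D_f(\mathbb Q\|\widehat{\mathbb P})\le\rho\big\}.$$

The generator is fixed and is not part of the input. The value of (1) is the nominal expected log-loss plus $\Delta_f$. Proposition 5.1 shows that $\Delta_f$ also measures how far robustification moves the fitted model.

Throughout, we write
$$\Lambda(\beta)=\log\mathbb E_{\widehat{\mathbb P}}\big[e^{\beta(\ell-\mathbb E_{\widehat{\mathbb P}}[\ell])}\big],\qquad \omega=\max_y\ell(y)-\mathbb E_{\widehat{\mathbb P}}[\ell],\qquad \kappa=1+\log\frac1{\min_y\widehat{\mathbb P}(y)}.$$
Since $\ell$ is not constant, $\Lambda$ is strictly convex and $0<\Delta_f\le\omega$. For $\beta>0$ we have
$$\beta\omega-\kappa\le\Lambda(\beta)\le\beta\Lambda'(\beta)\le\beta\omega.\tag{2}$$

## 3 Tractable Approximation

In our notation, [1, Proposition 3.2] states that
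$$\Delta_{f_{\mathrm{KL}}}=\inf_{\gamma>0}\ \gamma\rho+\gamma\Lambda(1/\gamma).\tag{3}$$
The Donsker–Varadhan inequality gives, for every distribution $\mathbb Q$ on $\mathcal Y$,
$$\beta\big(\mathbb E_{\mathbb Q}[\ell]-\mathbb E_{\widehat{\mathbb P}}[\ell]\big)\le\mathrm{KL}(\mathbb Q\|\widehat{\mathbb P})+\Lambda(\beta).\tag{4}$$
Hence (3) is also the premium of the nonparametric KL ball. The parametric restriction has no effect, because the unrestricted adversary tilts $\widehat{\mathbb P}$ exponentially along $\ell$ and this tilt belongs to the family. For other divergences the same tilt gives an approximation.

**Proposition 3.1 (Approximation by tilting).** Let $a,b>0$, with $b$ rational. Suppose that $af_{\mathrm{KL}}\le f\le bf_{\mathrm J}$ on $(0,e^\kappa]$, and let $\beta>0$ solve $\beta\Lambda'(\beta)=\rho/b$. Then
$$\Lambda'(\beta)\le\Delta_f\le(1+b/a)\,\Lambda'(\beta).$$
Both $\Lambda'(\beta)$ and (3) can be computed to relative error $\delta$ in time polynomial in the input size and $\log(1/\delta)$.

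## 4 Complexity Analysis

Our main result shows that tilting achieves a constant factor whenever any efficient algorithm does, and that only KL admits an approximation scheme.

**Theorem 4.1 (Trichotomy).** Let $f$ be admissible.

1. If $f$ is a multiple of $f_{\mathrm{KL}}$, with the factor absorbed into $\rho$, then $\Delta_f$ is computable to relative error $\delta$ in time polynomial in the input size and $\log(1/\delta)$.
2. If $f$ is not such a multiple, but $af_{\mathrm{KL}}\le f\le bf_{\mathrm J}$ for some $a,b>0$, then $\Delta_f$ has a polynomial-time $K$-approximation for every $K>1+b/a$. There is $K_f>1$ for which $K_f$-approximation is NP-hard.
3. In all other cases, $K$-approximation of $\Delta_f$ is NP-hard for every constant $K$.

Each hardness statement holds with $\rho$ fixed at any sufficiently small rational value.

The reduction uses a standard device from global optimization: independent sets of a graph correspond to large values of a convex function under the constraints $z_i\le1$ and $z_i+z_j\le1$. We enforce these constraints with rare outcomes.

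The difficulty is that the log-loss lies in the span of $T$. The adversary can always ignore the graph and tilt along $\ell$, which under KL is optimal. We show that under every other divergence, one or two additional outcomes make this tilt infeasible or unprofitable.

For the common divergences, the same reduction gives growing factors. Recall the Cressie–Read generators $f_q(t)=(t^q-qt+q-1)/(q(q-1))$. The indices $q=2$ and $q=-1$ give the Pearson and Neyman $\chi^2$ divergences.

**Theorem 4.2 (Rates of approximability).**

1. Let $f$ be admissible, with $f\le bf_{\mathrm J}$ for some $b$ and $f(t)=O(t)$ as $t\to\infty$. There are $c,C>0$ such that $\Delta_f$ has a polynomial-time $C\kappa$-approximation, while $(1+c\kappa)$-approximation is NP-hard.
2. For total variation, and for $f_q$ with rational $q\notin[0,1]$, $p^{1-\delta}$-approximation of $\Delta_f$ is NP-hard for every $\delta\in(0,1)$.

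| Divergence | Generator | Best polynomial-time factor if P ≠ NP |
|---|---|---|
| KL | $t\log t-t+1$ | arbitrarily close to $1$ |
| Jeffreys | $(t-1)\log t$ | threshold in $(1,2]$ |
| Reverse KL | $t-1-\log t$ | of order $\kappa$ |
| Squared Hellinger | $(\sqrt t-1)^2$ | of order $\kappa$ |
| Jensen–Shannon | $t\log t-(t+1)\log\frac{t+1}2$ | of order $\kappa$ |
| Total variation | $\lvert t-1\rvert/2$ | worse than $p^{1-\delta}$ |
| Pearson and Neyman $\chi^2$ | $f_2$ and $f_{-1}$ | worse than $p^{1-\delta}$ |

The decomposition in [1, Proposition 3.1] holds for arbitrary losses, so one may also try to keep KL and change the loss. This fails as well.

**Proposition 4.3 (Other losses).** Let $f=f_{\mathrm{KL}}$, and replace $\ell$ in Definition 2.2 by the indicator of a given event. Then $p^{1-\delta}$-approximation of the premium is NP-hard for every $\delta\in(0,1)$.

## 5 Consequences for Estimation

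A min-max problem can be easier than its inner maximization, so the estimator needs a separate argument. Given an instance and $\widehat w>0$, take the base density $h=\widehat{\mathbb P}e^{\widehat w\ell}$. Consider the model with one covariate value $x=\lambda$, a scalar weight $w$ and natural parameter $wx$.

If the responses have empirical distribution $\widehat{\mathbb P}$, then $\widehat w$ is the maximum likelihood estimate. Moreover, $\widehat{\mathbb P}=\mathbb Q_{\widehat w\lambda}$ is the nominal distribution under both calibrations in [1, Examples 2.2 and 2.3]. The robust estimator is
$$w^\star=\arg\min_{w\in\mathbb R}\ \sup\big\{\mathbb E_{\mathbb Q_\theta}[\Psi(w\lambda)+w\ell(Y)]\;:\;D_f(\mathbb Q_\theta\|\widehat{\mathbb P})\le\rho\big\}.$$

**Proposition 5.1 (Hardness of the estimator).** If $\delta\in(0,1)$ and $\widehat w\ge\kappa/(\delta\omega)$, then $w^\star$ is unique and
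$$(1-\delta)\Delta_f\le\mathbb E_{\mathbb Q_{w^\star\lambda}}[\ell]-\mathbb E_{\widehat{\mathbb P}}[\ell]\le\Delta_f.$$
If $f$ is admissible and not a multiple of $f_{\mathrm{KL}}$, computing $w^\star$ to polynomially many bits is NP-hard.

The obstruction also occurs in a standard regression model.

**Proposition 5.2 (Poisson regression).** Let $\mathbb Q_w$ be the joint law of independent responses $Y_i\sim\mathrm{Poisson}(\mu_ie^{\langle w,x_i\rangle})$, $i=1,\dots,N$, where the exposures $\mu_i$ and covariates $x_i$ are part of the input. Fix any rational $\rho>0$. Consider the premium of the log-loss of a given weight over the region $\{w:\mathrm{KL}(\mathbb Q_0\|\mathbb Q_w)\le\rho\}$. For some $c>0$, it is NP-hard to approximate this premium within $1+c\log N$.

If the two arguments of KL are exchanged, [1, Proposition 3.2] reduces the same problem to a univariate convex program.

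**Remark 5.3 (Scope).** The hard instances have growing dimension and contain outcomes whose probability is far below $\rho$. They do not conflict with small-radius expansions for a fixed model. They also do not affect one-parameter conditional families, where only the tilt along $\ell$ is available. We have not determined the exact threshold in case 2 of Theorem 4.1.

---

Appendices A, B and C prove the results of Sections 3, 4 and 5, in that order.

## A Proofs of Section 3

*Proof of Proposition 3.1.* The function $\beta\Lambda'(\beta)$ increases continuously from $0$ to $\infty$, so the root exists and is unique. Every likelihood ratio with respect to $\widehat{\mathbb P}$ is at most $e^\kappa$. The assumed inequalities between generators therefore hold between the divergences.

The distribution proportional to $\widehat{\mathbb P}e^{\beta\ell}$ belongs to the family. Its Jeffreys divergence from $\widehat{\mathbb P}$ is $\beta\Lambda'(\beta)=\rho/b$, so it is feasible and $\Delta_f\ge\Lambda'(\beta)$. Every feasible $\mathbb Q$ has $\mathrm{KL}(\mathbb Q\|\widehat{\mathbb P})\le\rho/a$. By (4) and (2),
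$$\beta\Delta_f\le\rho/a+\beta\Lambda'(\beta)=(1+b/a)\,\beta\Lambda'(\beta).$$

After factoring out $e^{\beta\max\ell}$, both $\Lambda$ and $\Lambda'$ can be evaluated to $j$ bits in time polynomial in $j$ and the input size. By (2), the root lies in $[\rho/(b\omega),(\rho/b+\kappa)/\omega]$. Since $\Lambda'$ is increasing, a relative error in $\beta\Lambda'(\beta)$ causes at most the same relative error in the root. Bisection thus computes $\Lambda'(\beta)=\rho/(b\beta)$ in the stated time.

The objective in (3) is convex and has derivative in $[\rho-\kappa,\rho]$. It is at least $\gamma\rho$ and tends to $\omega$ as $\gamma\downarrow0$. It can therefore be minimized to $j$ bits by ternary search on $[0,\omega/\rho]$. The bounds above with $a=b=1$ give $\Delta_{f_{\mathrm{KL}}}\ge\omega\rho/(\rho+\kappa)$, which converts absolute error into relative error. ∎

## B Proofs of Section 4

Put $F(s)=f(e^s)$ and, for $s\ne0$,
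$$\psi(s)=\frac{f_{\mathrm J}(e^s)}{f(e^s)}=\frac{s(e^s-1)}{F(s)}.$$
Convexity and admissibility give three facts.

- **(F1)** $F$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$.
- **(F2)** $F(s)/(e^s-1)$ is nondecreasing on $(0,\infty)$. In particular, $F(s')\ge e^{s'-s}F(s)$ for $s'\ge s>0$.
- **(F3)** $f/f_{\mathrm{KL}}$ is bounded away from zero on every bounded subset of $(0,\infty)\setminus\{1\}$.

We write $\bar F(s)$ for a rational number in $[F(s),2F(s)]$. Each reduction for Theorem 4.1 uses finitely many constants that depend on $f$, so $f$ need not be computable.

**The source problem.** Let $H$ be a graph with $n$ vertices and independence number $\alpha$. We use two known results.

- There is $\eta_0>0$ such that, for every sufficiently large fixed $\bar d$, approximating $\alpha$ within $\bar d^{\,\eta_0}$ is NP-hard on graphs of maximum degree at most $\bar d$ [10].
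- For every $\delta>0$, approximating $\alpha$ within $n^{1-\delta}$ is NP-hard [11, 12].

Let $r\ge1$ be an integer such that all degrees are at most $e^r-1$. The greedy bound gives $\alpha\ge ne^{-r}$. The *gap problem* with gap $\Gamma$ is to distinguish $\alpha\ge k$ from $\alpha\le k/\Gamma$, given an integer $k\in[ne^{-r},n]$. Solving it for every such $k$ approximates $\alpha$ within $\Gamma$. The two results therefore take the following form.

- **(H1)** There is a rational $\eta\in(0,1]$ such that the gap problem with $\Gamma=e^{4\eta r}$ is NP-hard for every sufficiently large fixed $r$.
- **(H2)** With $r=\lceil\log n\rceil$, the gap problem with $\Gamma=n^{1-\delta}$ is NP-hard for every $\delta\in(0,1)$.

**Building instances.** An *atom* $y$ has a rational weight $\pi_y>0$ and a rational vector $T(y)$, which we specify through its *exponent* $\langle\vartheta,T(y)\rangle$. The first coordinate of $\vartheta$ is called $\beta$. We always take $\lambda=(-1,0,\dots,0)$, so $\ell(y)$ is the coefficient of $\beta$ in the exponent.

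For a shift $\zeta\in\mathbb R$, put $s_y=\langle\vartheta,T(y)\rangle+\zeta$. The *cost* and *gain* of a set of atoms are
$$\mathsf C(\vartheta,\zeta)=\sum_y\pi_yF(s_y),\qquad \mathsf G(\vartheta,\zeta)=\sum_y\pi_y\ell(y)(e^{s_y}-1).$$

Given rationals $R,\tau>0$ with $\tau\sum_y\pi_y\le1/2$, we form an instance by setting $\widehat{\mathbb P}(y)=\tau\pi_y$ and $\rho=\tau R$. The remaining probability goes to an additional outcome $y_0$ with $T(y_0)=0$. The distribution $\mathbb Q$ with parameter $\vartheta$ has likelihood ratios $e^{s_y}$, where
$$e^{-\zeta}=1+\tau m(\vartheta),\qquad m(\vartheta)=\sum_y\pi_y\big(e^{\langle\vartheta,T(y)\rangle}-1\big).\tag{5}$$
With this $\zeta$,
$$D_f(\mathbb Q\|\widehat{\mathbb P})=\tau\mathsf C+\widehat{\mathbb P}(y_0)F(\zeta),\qquad \mathbb E_{\mathbb Q}[\ell]-\mathbb E_{\widehat{\mathbb P}}[\ell]=\tau\mathsf G.\tag{6}$$
In particular, every feasible $\mathbb Q$ satisfies
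$$\mathsf C\le R\qquad\text{and}\qquad F(\zeta)\le2\tau R.\tag{7}$$

**Encoding the graph.** Fix $H,r,k$ as above and rationals $L>0$, $R\ge1$, $\eta\in(0,1]$. Put $v=4r$, and let $M$ be the least integer with
$$(M-v)\eta/4\ge2r+\log(2eR).$$
Let $N_g$ be the number of vertices plus the number of edges. We use the coordinates $\beta,z_1,\dots,z_n$ and the following atoms.

| Atom | Exponent | Weight |
|---|---|---|
| vertex $i$ | $L\beta+vz_i$ | $1/(k\bar F(v))$ |
| guard of vertex $i$ | $Mz_i$ | $1/(N_g\bar F(M))$ |
| guard of edge $ij$ | $M(z_i+z_j)$ | $1/(N_g\bar F(M))$ |

Denote their cost and gain by $\mathsf C_H$ and $\mathsf G_H$, and put $g=L(e^v-1)/\bar F(v)$. Their total weight is at most $(e^r+1)/F(1)$, whatever the size of $H$.

**Lemma B.1 (Graph encoding).**

(a) If $\beta=\zeta=0$ and $z$ is the indicator of an independent set of size $k$, then all exponents lie in $\{0,v,M\}$, $\mathsf C_H\le2$ and $\mathsf G_H=g$.

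(b) If $|\zeta|\le1$ and $\mathsf C_H\le R$, then $\mathsf G_H\le12\,g\,e^{L\beta+\eta r}\,\alpha/k$.

*Proof.* In (a), exactly $k$ vertex atoms have exponent $v$, and every guard has exponent $0$ or $M$. Each of these two groups costs at most $1$. Guards have $\ell=0$, so the gain is $g$.

For (b), write the exponent of a guard $y$ as $M\xi_y$, and call the guard *active* if $\xi_y>1+\eta/4$. Since $M\eta/4\ge1$, an active guard has $s_y\ge M$. Then (F2) gives $F(s_y)\ge F(M)e^{M(\xi_y-1)-1}$. Using $N_g\le ne^r\le\alpha e^{2r}$, we obtain
$$\sum_{y\text{ active}}e^{M(\xi_y-1)}\le2eRN_g\le\alpha\,e^{(M-v)\eta/4},$$
and hence
$$\sum_{y\text{ active}}e^{v(\xi_y-1)}\le\alpha.\tag{8}$$
In particular, at most $\alpha$ guards are active.

Let $S=\{i:z_i>3/4\}$. Every edge inside $S$ has an active guard. Deleting one endpoint of each such edge leaves an independent set, so $|S|\le2\alpha$.

Split the vertices into those outside $S$, those in $S$ with an inactive guard, and those with an active guard. Applying (8) to the last group,
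$$\sum_ie^{v(z_i-1)}\le ne^{-r}+2\alpha e^{\eta r}+\alpha\le4\alpha e^{\eta r}.$$
Therefore
$$\mathsf G_H\le\frac{Le^v}{k\bar F(v)}\,e^{L\beta+1}\cdot4\alpha e^{\eta r}.$$
The claim follows because $4e\cdot e^v/(e^v-1)\le12$ for $v\ge4$. ∎

It remains to control $\beta$. Our first method adds one *blocking atom* with exponent $u\beta$ and weight $2R/\bar F(u)$, where $u\ne0$ is rational. For this construction, set
$$m_0=2(e-1)/F(1),\qquad R=\lceil2+2f(1/2)m_0\rceil,\qquad L=\eta r,\qquad \zeta_0=\min\{1,|u|\},$$
and take any rational $\tau>0$ such that
$$\tau\sum_y\pi_y\le\frac12,\qquad \tau m_0\Big(g+\sum_y\pi_y|\ell(y)|\Big)\le\frac g2,\qquad 2\tau R\le\min\{F(\zeta_0),F(-\zeta_0)\}.\tag{9}$$
The vectors of $y_0$, the vertex guards and the blocking atom affinely span $\mathbb R^{n+1}$, so this is a valid instance.

**Lemma B.2 (One blocking atom).** If $\alpha\ge k$, then $\Delta_f\ge\tau g/2$. In all cases,
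$$\Delta_f\le\frac{\tau g}2\left(24\,e^{3\eta r}\,\frac\alpha k+\frac{32R}\eta\cdot\frac{\psi(u)}{\psi(4r)}\right).\tag{10}$$

*Proof.* Suppose that $\alpha\ge k$, and take $\vartheta$ from Lemma B.1(a). By (F2), $e^s-1\le F(s)(e-1)/F(1)$ for $s\ge1$, so $0\le m(\vartheta)\le m_0$. Then (5) and (9) give $1/2\le1-\tau m_0\le e^\zeta\le1$.

By (F1), the outcomes with exponent $v$ or $M$ contribute at most $2\tau$ to the divergence. All other outcomes have likelihood ratio $e^\zeta$. By convexity, together they contribute at most $F(\zeta)\le2f(1/2)\tau m_0$. Thus $\mathbb Q$ is feasible, and by (9),
$$\mathsf G=e^\zeta g-(1-e^\zeta)\sum_y\pi_y\ell(y)\ge g/2.$$

Now let $\mathbb Q$ be any feasible distribution. By (7), (9) and (F1), we have $\mathsf C\le R$ and $|\zeta|\le\zeta_0$. The blocking atom has weight at least $R/F(u)$, so $F(u\beta+\zeta)\le F(u)$. By (F1), this forces $(u\beta+\zeta)/u\le1$.

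It follows that $\beta\le2$ and that the blocking atom gains at most $2Ru(e^u-1)/F(u)=2R\psi(u)$. Lemma B.1(b) now gives
$$\mathsf G\le12ge^{3\eta r}\alpha/k+2R\psi(u).$$
Since $g\ge\eta\psi(4r)/8$, this proves (10). ∎

For generators between KL and Jeffreys, the ratio $\psi(u)/\psi(4r)$ cannot be made small. We control $\beta$ by a Lagrangian argument instead. For such a generator and $l\in\mathbb R$, put
$$\varphi_l(s)=l(e^s-1)-F(s),\qquad \Phi(l)=\sup_s\varphi_l(s),\qquad d_l(s)=\Phi(l)-\varphi_l(s)\ge0.$$
Since $f(t)/t\to\infty$, the convex function $\Phi$ is finite and hence continuous. Thus $d_l(s)$ is jointly continuous. It is also convex as a function of $e^s$.

**Lemma B.3 (Two anchoring atoms).** Suppose that $af_{\mathrm{KL}}\le f\le bf_{\mathrm J}$ and that $f$ is not a multiple of $f_{\mathrm{KL}}$. For all $\beta_0>0$ and $B\ge1$, there are $\delta\in(0,1]$ and rationals $l_i,u_i,W_i$ ($i=1,2$), with $W_i>0$, $l_iu_i>0$ and $l_1u_2\ne l_2u_1$, such that:

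(a) $\sum_iW_id_{l_i}(u_i)\le1$;

(b) $\sum_iW_id_{l_i}(s_i)\ge B$ whenever $s_i=l_i\beta+u_i\sigma+\zeta$ with $\beta\ge\beta_0$, $\sigma\in\mathbb R$ and $|\zeta|\le\delta$.

*Proof.* Let $l_0=f'(0+)\in[-\infty,0)$. For $l>l_0$, the maximizers of $l(t-1)-f(t)$ form the nonempty compact interval $\{t>0:l\in\partial f(t)\}$. These intervals have disjoint interiors, so all but countably many are single points.

Let $\mathcal L$ be the set of nonzero $l>l_0$ with a unique maximizer, and write that maximizer as $e^{u(l)}$. The bounds $0\le f\le bf_{\mathrm J}$ give $f'(1)=0$, so $u(l)/l>0$.

For $l\in\mathcal L$ and $\delta>0$, there are rationals $W,l',u'$, with $(l',u')$ arbitrarily close to $(l,u(l))$, such that
$$Wd_{l'}(u')\le\tfrac12\qquad\text{and}\qquad Wd_{l'}(s)\ge B\ \text{ whenever }|s-u'|\ge\delta.\tag{11}$$
To see this, choose $W$ with $Wd_l(u(l)\pm\delta)>B$ and perturb $(l,u(l))$ using continuity. Convexity in $e^s$ extends the lower bound from $u'\pm\delta$ outward.

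Eliminating $\sigma$ from $s_1$ and $s_2$ gives
$$(l_1u_2-l_2u_1)\beta=u_2(s_1-u_1-\zeta)-u_1(s_2-u_2-\zeta).\tag{12}$$

*Case 1: $u(l)/l$ is not constant on $\mathcal L$.* Choose two points $(l,u(l))$ with different ratios. Choose $\delta\le1$ so small that
$$2\delta(|u_1|+|u_2|)<\beta_0|l_1u_2-l_2u_1|$$
for all $(l_i,u_i)$ near these points, and apply (11) to both. Then (a) holds. If $\beta\ge\beta_0$ and $|\zeta|\le\delta$, then (12) forces $|s_i-u_i|\ge\delta$ for some $i$, which gives (b).

*Case 2: $u(l)=l/c$ on $\mathcal L$ for some $c>0$.* Then $c\log t\in\partial f(t)$ on a dense subset of $(t_0,\infty)$, where $t_0=e^{l_0/c}<1$. By monotonicity of $\partial f$, we have $f=cf_{\mathrm{KL}}$ on $(t_0,\infty)$. Since $f$ is not a multiple of $f_{\mathrm{KL}}$, we must have $t_0>0$. Moreover $f'(t_0+)=l_0=f'(0+)$, so $f$ is affine with slope $l_0$ on $(0,t_0]$.

Set $\delta=\min\{1,\beta_0/4\}$, and use (11) to obtain $W_1$, $l_1>1$ and $u_1>0$. Fix a rational $l_2<l_0$. The function $d_{l_2}$ is increasing and equals $(l_0-l_2)e^s$ for $s\le\log t_0$. Let $u_2=-V$ for a large integer $V$, and choose a rational $W_2$ with $W_2d_{l_2}(u_2)\in[1/4,1/2]$. Then (a) holds.

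For large $V$, we have $W_2d_{l_2}(s)\ge B$ whenever $s\ge u_2+\log(4B)$. So if the sum in (b) is below $B$, then $s_1<u_1+\delta$ and $s_2<u_2+\log(4B)$. In that case (12) yields
$$(l_1V+l_2u_1)\beta\le2\delta V+u_1\big(\log(4B)+1\big).$$
For large $V$, the coefficient of $\beta$ is positive and this inequality implies $\beta<\beta_0$. This proves (b). ∎

*Proof of Theorem 4.1.* Case 1 and the algorithm in case 2 follow from Proposition 3.1, after increasing $b$ slightly to a rational number.

*Case 3.* Take $\eta$ from (H1). By Lemma B.2, the ratio between the upper bound for $\alpha\le ke^{-4\eta r}$ and the lower bound for $\alpha\ge k$ is at most
$$24e^{-\eta r}+\frac{32R}\eta\cdot\frac{\psi(u)}{\psi(4r)}.\tag{13}$$
Here $R$ depends only on $f$. We show that fixed $r$ and $u$ can make (13) arbitrarily small.

By assumption, either $\inf\psi=0$ or $\inf f/f_{\mathrm{KL}}=0$. In the first case, choose $r$ large and then a rational $u$ with $\psi(u)$ small.

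In the second case, (F3) and $f_{\mathrm{KL}}\le f_{\mathrm J}$ give $\limsup_{s\to\infty}\psi(s)=\infty$. By (F2), $\psi(s)/s$ is nonincreasing on $(0,\infty)$, so $\psi(4\lfloor s/4\rfloor)\ge\psi(s)/2$ for $s\ge4$. Hence $\limsup_r\psi(4r)=\infty$, and we take $u=1$ and a suitable large $r$.

With $r$ and $u$ fixed, the sums in (9) are bounded independently of $H$ and $k$. Every sufficiently small $\tau$, and so every sufficiently small $\rho=\tau R$, therefore works for all graphs. The instance has polynomial size, and (H1) proves case 3.

*Hardness in case 2.* Take $\eta$ from (H1), and choose constants in the following order.

1. Choose $r$ so large that (H1) applies and $12e^{1-3\eta r}\le1/2$.
2. Choose a rational $L$ with $g\ge16$.
3. Apply Lemma B.3 with $\beta_0=1/L$ and $B=1+e^r\Phi(L)/F(v)$. Introduce a new coordinate $\sigma$ and two atoms with exponents $l_i\beta+u_i\sigma$ and weights $W_i$. Let $C_0\ge0$ and $G_0\ge0$ be their cost and gain at $(\beta,\sigma,\zeta)=(0,1,0)$.
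4. Put $R=\lceil C_0\rceil+3$. This determines $M$.

Form the instance from these two atoms and the graph atoms, without a blocking atom. Its vectors affinely span $\mathbb R^{n+2}$ because $l_1u_2\ne l_2u_1$.

Suppose that $\alpha\ge k$. Take $\beta=0$, $\sigma=1$ and $z$ as in Lemma B.1(a). At shift zero, the cost is at most $C_0+2\le R-1$ and the gain is $G_0+g$.

The total weight and all exponents are bounded independently of the graph. So (5) gives $\zeta=O(\tau)$, and this shift changes the cost and gain by $O(\tau)$. Since $f\le bf_{\mathrm J}$, we also have $F(\zeta)=O(\tau^2)$. By (6), for all sufficiently small $\tau$ the distribution is feasible and
$$\Delta_f\ge\tau(G_0+g-1).\tag{14}$$

Suppose instead that $\alpha\le ke^{-4\eta r}$, and let $\mathbb Q$ be feasible. For sufficiently small $\tau$, (7) gives $\mathsf C\le R$ and $|\zeta|\le\delta$. By Lemma B.3(a), the gain minus the cost of the two anchoring atoms is
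$$\sum_iW_i\varphi_{l_i}(s_i)\le G_0-C_0+1-\sum_iW_id_{l_i}(s_i).$$
Since $\mathsf G\le R+\mathsf G-\mathsf C$ and $R\le C_0+4$,
$$\mathsf G\le G_0+5-\sum_iW_id_{l_i}(s_i)+(\mathsf G_H-\mathsf C_H).$$

If $\beta\ge\beta_0$, the sum is at least $B$, while $\mathsf G_H-\mathsf C_H\le n\Phi(L)/(k\bar F(v))\le B$. If $\beta<\beta_0$, Lemma B.1(b) gives $\mathsf G_H\le12ge^{1-3\eta r}\le g/2$. Either way,
$$\Delta_f\le\tau(G_0+5+g/2)\le\tau(G_0+g-3).\tag{15}$$
The ratio of the bounds in (14) and (15) is a constant greater than one, so (H1) completes the proof. ∎

*Proof of Theorem 4.2.* We start with the algorithm in part 1. For $e\le t\le e^\kappa$, (F2) gives
$$f(t)\ge\frac{F(1)}{e-1}(t-1)\ge\frac{F(1)}{(e-1)\kappa}f_{\mathrm J}(t)\ge\frac{F(1)}{(e-1)\kappa}f_{\mathrm{KL}}(t).$$
Together with (F3), this allows us to apply Proposition 3.1 with $1/a=O(\kappa)$.

For the lower bounds, fix $\delta\in(0,1)$ and a positive rational $\eta\le\delta/12$. Use (H2) with gap $n^{1-\delta/2}$, and apply Lemma B.2. Then $p=n+1$ and $M=O(\log n)$. When $\alpha\le k/\Gamma$, the first term in the parentheses of (10) is $O(n^{-1+3\delta/4})$.

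In part 1, take $u=1$. By (F2) and the growth assumption, $F(s)/e^s$ has a finite positive limit as $s\to\infty$. Hence $\psi(4r)$ has order $\log n$, and $\bar F(v),\bar F(M)$ can be produced in polynomial time for large $n$. Lemma B.2 gives a gap of order $\log n$.

All weights lie between $n^{-O(1)}$ and $n^{O(1)}$, and $g$ is bounded away from zero. So (9) holds with $\tau=n^{-O(1)}$, which gives $\kappa=O(\log n)$. The gap therefore exceeds $1+c\kappa$ for some $c>0$ and all large $n$.

In part 2, we choose $u$ so that $\psi(u)/\psi(4r)\le1/n$.

- For total variation, $\psi(s)=2|s|$, and we take $u=1/n$.
- For $q>1$, $\psi(s)$ has order $se^{-(q-1)s}$ as $s\to\infty$. We take $u=Cr$ for a large integer constant $C$.
- For $q<0$, $\psi(4r)$ has order $r$, and $\psi(s)$ has order $|s|e^{-|qs|}$ as $s\to-\infty$. We take $u=-Cr$.

In each case, the weights and a $\tau$ satisfying (9) are computable in polynomial time. Lemma B.2 gives a gap of order at least $n^{1-3\delta/4}$, which exceeds $p^{1-\delta}$ for large $n$. ∎

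*Proof of Proposition 4.3.* Take $r$, $\eta$ and $\Gamma$ as in the preceding proof. Delete the blocking atom and the coordinate $\beta$, but keep the loss $\ell$. It is $L$ times the indicator of the set of vertex atoms. Choose $\tau$ by (9) with $\zeta_0=1$.

Equations (5)–(7) and Lemma B.1 remain valid with $\beta=0$. The first half of the proof of Lemma B.2 gives a premium of at least $\tau g/2$ when $\alpha\ge k$. Lemma B.1(b) bounds the premium by $12\tau ge^{\eta r}\alpha/k$ in all cases. Since $p=n$, the gap exceeds $p^{1-\delta}$ for large $n$. ∎

## C Proofs of Section 5

*Proof of Proposition 5.1.* We have $\mathbb Q_{w\lambda}\propto\widehat{\mathbb P}e^{(\widehat w-w)\ell}$, so
$$\mathbb E_{\mathbb Q_{w\lambda}}[\ell]-\mathbb E_{\widehat{\mathbb P}}[\ell]=\Lambda'(\widehat w-w).$$
Up to an additive constant, the robust objective equals $\Lambda(\widehat w-w)+w\Delta_f$ for $w\ge0$. For $w<0$, it is at least $\Lambda(\widehat w-w)>\Lambda(\widehat w)$. By strict convexity, the minimizer is unique and satisfies
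$$\Lambda'(\widehat w-w^\star)=\min\{\Delta_f,\Lambda'(\widehat w)\}.$$
By (2), $\Lambda'(\widehat w)\ge\omega-\kappa/\widehat w\ge(1-\delta)\Delta_f$, which proves the inequalities.

The function $\Lambda'$ is Lipschitz with constant $\max_y\ell(y)^2$. Polynomially many bits of $w^\star$ therefore determine $\Lambda'(\widehat w-w^\star)$ to exponentially small error. For a small fixed $\delta$, this distinguishes the two cases in the reductions for Theorem 4.1. ∎

*Proof of Proposition 5.2.* Let $f(t)=t-1-\log t$, and take the atoms used for Theorem 4.2, part 1. Make each atom an observation with covariate $T(y)$ and exposure $\tau\pi_y$, where now $\tau=\rho/R$. There is no outcome $y_0$.

Direct computation gives $\mathrm{KL}(\mathbb Q_0\|\mathbb Q_w)=\tau\mathsf C(w,0)$. The expected log-loss of the weight $(-1,0,\dots,0)$ under $\mathbb Q_w$ exceeds its nominal value by $\tau\mathsf G(w,0)$.

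If $\alpha\ge k$, Lemma B.1(a) gives a premium of at least $\tau g$. The proof of (10) used only $\mathsf C\le R$ and $|\zeta|\le\zeta_0$, so it applies here with $\zeta=0$. The resulting gap has order $\log n$, and $N=O(n^2)$. ∎
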